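\documentclass[11pt]{article}

\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm, bm}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\usepackage{hyperref}

\title{\bf A Short Proof of Configuration Consistency in Kronecker Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To complete a matrix by a Kronecker product, one must first find the sizes of the two factors, called the configuration. Cai, Chen and Xiao showed that maximizing the spectral norm of the rearranged data finds it consistently. Their proof rests on a deep estimate for trimmed sparse matrices and on three further concentration bounds. In this paper we give a self-contained proof of about one page. It treats the missing entries and the noise as a single centered matrix, bounds one fixed moment of that matrix by a direct count, and applies Markov's inequality. The same proof uses weaker assumptions, gives an explicit finite sample bound, and applies to signals of any Kronecker rank.
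\end{abstract}

\section{Introduction}

A large matrix can be recovered from a few noisy entries only if it has a parsimonious description. The usual description is a low rank. For images and other data with repeated block patterns, a Kronecker product can be more economical. After a rearrangement of its entries, a Kronecker product becomes a matrix of rank one \citep{vanloan1993}, so the usual completion methods apply. The rearrangement depends on the sizes of the factors, however, and this {\it configuration} has to be learned from the data.

Configuration selection has been studied for fully observed matrices by \citet{cai2022}, and for partially observed ones by \citet{cai2019}. The main result of the latter paper, its Theorem~2, is that a spectral norm criterion is consistent, with an explicit bound on the error probability. The proof treats the signal and the noise separately, and applies to each a theorem of \citet{keshavan2010}. That theorem is proved by the method of \citet{friedman1989}: one discretizes the sphere, separates light and heavy pairs of coordinates, and bounds the discrepancy of a random graph. Its application requires, in addition, tail bounds for the number of observations in each row and column, for the largest noise entry, and for the norm of a Gaussian matrix.

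We know of no other proof in the literature. One could shorten the argument by quoting a matrix Bernstein inequality \citep{tropp2012}, or the bound of \citet{bandeira2016}, which \citet{klopp2015} uses for low rank completion. The work would then lie in the quoted result. The former rests on Lieb's concavity theorem, and the latter on a comparison with Gaussian matrices. The elementary approach of \citet{tropp2015} still needs symmetrization, a trace inequality and a matrix Khintchine inequality.

In this article we prove the theorem with none of these tools. Our observation is that its assumptions separate the gap in the criterion from the random fluctuation by a positive power of the matrix size. A fixed moment of the fluctuation is therefore enough, and the constant in the moment bound does not matter. To bound the moment we expand a trace, and record for each factor only whether it is new or has appeared before.

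The ingredients are classical, and we claim no new result on random matrices. The view of random sampling as a centered perturbation is taken from \citet{achlioptas2007}. The trace method is due to \citet{wigner1955}, and our count is a coarse form of the encoding of \citet{furedi1981}; see \citet[Section~2.3]{tao2012}. Finer counts appear in \citet{candes2010} for matrix completion and in \citet{lu2013} for sparse graphs. Moment conditions of the form \eqref{eq:entry} below are used for sparse matrices by \citet{erdos2013}. A related short count for a sampled Gaussian matrix is given by \citet[Appendix~A]{yoshida2026}, who conditions on the sample and bounds its row and column counts separately.

Section~\ref{sec:model} recalls the model and the selection procedure. Section~\ref{sec:analysis} states the assumptions and the theorems, and Section~\ref{sec:conclusion} is a brief summary. The Appendix contains the complete proofs.

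\textbf{Notation:} We write $\|\bm M\|_S$, $\|\bm M\|_F$ and $\|\bm M\|_{\max}$ for the spectral norm, the Frobenius norm and the largest absolute entry of a matrix $\bm M$, and $\mathrm{vec}(\bm M)$ for the vector of its entries. The positive divisors of $P$ form the set $d(P)$. The data matrix is $P\times Q$, and $N=PQ$. All limits are taken as $N\to\infty$.

\section{Model and Methodology}\label{sec:model}

\subsection{The Kronecker product model}

The setting is that of \citet{cai2019}. Let
\begin{equation}\label{eq:model}
\bm Y=\bm X+\frac{\sigma}{\sqrt N}\bm E,\qquad \bm X=\lambda\bm A\otimes\bm B,
\end{equation}
where $\lambda,\sigma>0$ and the entries of $\bm E$ are independent standard Gaussians. The factors $\bm A$ and $\bm B$ are deterministic, have unit Frobenius norm, and are of sizes $p_0\times q_0$ and $(P/p_0)\times(Q/q_0)$. We observe the matrix $P_\Omega\bm Y$ with entries $\xi_{ij}Y_{ij}$. Here the $\xi_{ij}$ are Bernoulli$(\tau)$ variables, independent of each other and of $\bm E$, and $0<\tau\leqslant1$.

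\subsection{Configuration determination}

For $p\in d(P)$ and $q\in d(Q)$, cut a $P\times Q$ matrix $\bm M$ into blocks of size $(P/p)\times(Q/q)$, and write each vectorized block as a row. The result is a matrix $\mathcal R_{p,q}[\bm M]$ with $pq$ rows and $N/(pq)$ columns. This rearrangement only moves entries, so it is linear and preserves their independence. At the true configuration,
\[
\mathcal R_{p_0,q_0}[\bm A\otimes\bm B]=\mathrm{vec}(\bm A)\,\mathrm{vec}(\bm B)^T,
\]
which has spectral norm one.

For a fixed $0<\delta<1/4$, the candidate set is
\[
\mathcal C_\delta=\{(p,q)\in d(P)\times d(Q):\ N^{1/4+\delta}\leqslant pq\leqslant N^{3/4-\delta}\},
\]
and the configuration is estimated by
\[
(\hat p,\hat q)=\argmax_{(p,q)\in\mathcal C_\delta}G(p,q),
\qquad G(p,q)=\|\mathcal R_{p,q}[P_\Omega\bm Y]\|_S.
\]
We count a tie for the maximum as an error.

\section{Theoretical Analysis}\label{sec:analysis}

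\subsection{Assumptions}

Every parameter other than $\delta$ may vary with $N$.

\begin{assump}[{\bf True configuration}]\label{assump:config}
The pair $(p_0,q_0)$ belongs to $\mathcal C_\delta$.
\end{assump}

Let $\mathcal W_\delta=\mathcal C_\delta\setminus\{(p_0,q_0)\}$. We take this set to be nonempty, since otherwise no error is possible. As in \citet{cai2019}, the {\it incoherence parameter} is
\[
\mu=\max\left\{\sqrt{p_0q_0}\,\|\bm A\|_{\max},\ \sqrt{N/(p_0q_0)}\,\|\bm B\|_{\max}\right\}\geqslant 1,
\]
and the {\it representation gap} is $\psi^2=1-\phi^2$, where
\[
\phi=\max_{(p,q)\in\mathcal W_\delta}\|\mathcal R_{p,q}[\bm A\otimes\bm B]\|_S\leqslant1.
\]
The signal enters the proofs only through three immediate consequences of these definitions:
\begin{equation}\label{eq:signal}
\begin{gathered}
\|\mathcal R_{p_0,q_0}[\bm X]\|_S=\lambda,\qquad
\max_{(p,q)\in\mathcal W_\delta}\|\mathcal R_{p,q}[\bm X]\|_S=\lambda\phi,\\
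\|\bm X\|_{\max}\leqslant\lambda\mu^2/\sqrt N.
\end{gathered}
\end{equation}

\begin{assump}[{\bf SNR and representation gap}]\label{assump:snr}
As $N\to\infty$,
\[
\frac{\tau\psi^4N^{2\delta}}{\mu^4+\sigma^2/\lambda^2}\to\infty.
\]
\end{assump}

These conditions follow from those of \citet{cai2019}. Our first assumption is their Assumption~1. Their Assumption~4 requires
\[
\frac{\tau\psi^4N^{2\delta}}{\mu^4}\to\infty
\qquad\text{and}\qquad
\frac{\tau(\lambda/\sigma)^2\psi^4N^{2\delta}}{\log N}\to\infty,
\]
and our second assumption is the same pair of conditions with the factor $\log N$ removed. We do not use their Assumptions~2 and~3, on the incoherence and the observing rate.

Two quantities summarize the problem:
\[
\Delta=\tau\lambda(1-\phi),\qquad
\gamma=\frac{\sqrt\tau\,\lambda(1-\phi)}{\lambda\mu^2+\sigma}\,N^{1/8+\delta/2}.
\]
The first is the gap that the criterion would have if $P_\Omega\bm Y$ were replaced by its mean $\tau\bm X$. The second compares this gap with the scale of the fluctuation. Put $\eta=1/8-\delta/2>0$. Since $1-\phi\geqslant\psi^2/2$, Assumption~\ref{assump:snr} gives
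\begin{equation}\label{eq:room}
\left(\frac{\gamma}{N^{\eta}}\right)^2
\geqslant\frac{\tau\psi^4N^{2\delta}}{8(\mu^4+\sigma^2/\lambda^2)}\to\infty.
\end{equation}
This polynomial growth of $\gamma$ is the reason that a fixed moment suffices.

\subsection{Properties of the estimated configuration}

The two theorems below contain Theorems~1 and~2 of \citet{cai2019}, respectively. Both follow directly from Lemma~\ref{lem:moment} in the Appendix, and neither depends on the other.

\begin{thm}[{\bf Gap in criterion function}]\label{thm:gap}
If Assumptions~\ref{assump:config} and~\ref{assump:snr} hold, then
\[
\mathbb E[G(p_0,q_0)]-\max_{(p,q)\in\mathcal W_\delta}\mathbb E[G(p,q)]
=\tau\lambda(1-\phi)(1+o(1)).
\]
\end{thm}

\begin{thm}[{\bf Consistency}]\label{thm:consistency}
If Assumptions~\ref{assump:config} and~\ref{assump:snr} hold, then there is a constant $C$ such that
\begin{equation}\label{eq:main}
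\mathbb P[(\hat p,\hat q)=(p_0,q_0)]\geqslant1-C\frac{|d(P)||d(Q)|}{(PQ)^{3/4+3\delta}},
\end{equation}
and $C=1$ suffices for all large $N$. Moreover, whenever Assumption~\ref{assump:config} holds and $\phi<1$, we have for every integer $k\geqslant1$ that
\begin{equation}\label{eq:finite}
\mathbb P[(\hat p,\hat q)\neq(p_0,q_0)]\leqslant|\mathcal C_\delta|\,N\left(\frac{4k}{\gamma}\right)^{2k}.
\end{equation}
\end{thm}

\textbf{Remark:} The bound \eqref{eq:finite} gives a faster rate than \eqref{eq:main}. Taking $k=\lfloor\gamma/(4e)\rfloor$ and using $|\mathcal C_\delta|\leqslant N$, we obtain
\[
\mathbb P[(\hat p,\hat q)\neq(p_0,q_0)]\leqslant N^2e^{-2k}\leqslant8N^2e^{-\gamma/6},
\]
where the first inequality is trivial if $k=0$. Under Assumption~\ref{assump:snr}, the right side is eventually below $\exp(-N^{\eta})$, by \eqref{eq:room}. For consistency alone, it is enough that $\gamma/\log N\to\infty$.

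\textbf{Remark:} The theorems extend to any Kronecker rank. For an arbitrary deterministic $\bm X\neq\bm 0$, define $\lambda$, $\phi$ and $\mu$ by requiring equality throughout \eqref{eq:signal}. We still have $\mu\geqslant1$, because $\lambda\leqslant\|\bm X\|_F\leqslant\sqrt N\|\bm X\|_{\max}$. Provided $\phi<1$, the statements and proofs are unchanged. \citet{cai2019} mention an extension to higher rank without proof.

\textbf{Remark:} Theorem~3 of \citet{cai2019} concerns a separate question, the recovery error when the configuration is known. We do not reprove it, and its bound cannot hold as printed. Take $P=Q=n^2$, $p_0=q_0=n$ and $\tau=\sigma=1$, and fix factors with entries $\pm1/n$. For $\lambda=1$ and for $\lambda=1+N^{-1/2}$, that theorem asserts a Frobenius error of $O(N^{-3/4}\sqrt{\log N})$ with high probability. But the two signals are at distance $N^{-1/2}$, which is one standard deviation of the noise. The two laws of $\bm Y$ are thus at total variation distance $2\Phi(1/2)-1<0.4$, where $\Phi$ is the standard normal distribution function. Hence any estimator has, under one of these laws, an error of at least $N^{-1/2}/2$ with probability above $0.3$.

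\section{Conclusion}\label{sec:conclusion}

We have derived the consistency of the spectral norm criterion from one moment bound, for the whole range $0<\delta<1/4$. Since the sampling and the noise are averaged together, the proof involves no trimming, truncation or conditioning. It uses only that a rearrangement keeps the entries independent and has few enough rows and columns. The joint selection of the configuration and the Kronecker rank, proposed by \citet{cai2019}, is not addressed here.

\newpage
\appendix

\centerline{\bf \Large Appendix}

\bigskip

Let $\bm Z=P_\Omega\bm Y-\tau\bm X$. For every $(p,q)\in\mathcal C_\delta$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
\big|G(p,q)-\tau\|\mathcal R_{p,q}[\bm X]\|_S\big|\leqslant\|\mathcal R_{p,q}[\bm Z]\|_S.
\end{equation}

\section{Proof of Theorem~\ref{thm:gap}}

We begin with the lemma that serves both theorems.

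\begin{lem}[Moment bound]\label{lem:moment}
For every $(p,q)\in\mathcal C_\delta$ and every integer $1\leqslant k\leqslant\gamma^2$,
\[
\mathbb E\|\mathcal R_{p,q}[\bm Z]\|_S^{2k}\leqslant N\left(\frac{2k\Delta}{\gamma}\right)^{2k}.
\]
\end{lem}

\begin{proof}
The matrix $\bm W=\mathcal R_{p,q}[\bm Z]$ has at most $L=N^{3/4-\delta}$ rows and at most $L$ columns. Its entries are, in some order, the independent centered variables
\[
Z_{ij}=(\xi_{ij}-\tau)X_{ij}+\frac{\sigma}{\sqrt N}\,\xi_{ij}E_{ij}.
\]
For $2\leqslant r\leqslant2k$ we have $\mathbb E|\xi_{ij}-\tau|^r\leqslant\mathrm{Var}(\xi_{ij})\leqslant\tau$. Also $\mathbb E|\xi_{ij}E_{ij}|^r\leqslant\tau k^{r/2}$, by Jensen's inequality and $\mathbb E E_{ij}^{2k}=1\cdot3\cdots(2k-1)\leqslant k^k$. Minkowski's inequality and \eqref{eq:signal} now give, for every entry of $\bm W$,
\begin{equation}\label{eq:entry}
\mathbb E|W_{ij}|^r\leqslant\tau b^r,\qquad\text{where }b=(\lambda\mu^2+\sigma)\sqrt{k/N}.
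\end{equation}

Expand the trace:
\[
\|\bm W\|_S^{2k}\leqslant\mathrm{tr}\big[(\bm W\bm W^T)^k\big]
=\sum_{i_1,j_1,\dots,i_k,j_k}W_{i_1j_1}W_{i_2j_1}W_{i_2j_2}\cdots W_{i_kj_k}W_{i_1j_k}.
\]
A term in which some position $(i,j)$ occurs exactly once has mean zero. Any other term involves $s\leqslant k$ distinct positions, each at least twice. By independence and \eqref{eq:entry}, its mean is at most $\tau^sb^{2k}$.

To count the terms with $s\leqslant k$ distinct positions, choose $i_1$, choose which $s$ of the $2k$ factors are first occurrences, and then fill in the factors from left to right. A first occurrence has at most $L$ possible positions, because one of its two indices is already fixed. A repeat has at most $k$, because its position has been used before. So there are at most $L\binom{2k}{s}L^sk^{2k-s}$ such terms.

Since $\mu\geqslant1$, we have $k\leqslant\gamma^2\leqslant\tau N^{1/4+\delta}\leqslant\tau L$. Hence $(\tau L)^sk^{2k-s}\leqslant(k\tau L)^k$ for $s\leqslant k$, and
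\[
\mathbb E\|\bm W\|_S^{2k}
\leqslant Lb^{2k}\sum_{s=1}^k\binom{2k}{s}(\tau L)^sk^{2k-s}
\leqslant L\,(4kb^2\tau L)^k.
\]
Finally, $L\leqslant N$ and $4kb^2\tau L=4k^2\tau(\lambda\mu^2+\sigma)^2N^{-1/4-\delta}=(2k\Delta/\gamma)^2$.
\end{proof}

To prove Theorem~\ref{thm:gap}, fix $k=\lceil2/\eta\rceil$. By \eqref{eq:room}, the lemma applies for large $N$. With Jensen's inequality it gives
\[
\max_{(p,q)\in\mathcal C_\delta}\mathbb E\|\mathcal R_{p,q}[\bm Z]\|_S
\leqslant\frac{2kN^{1/(2k)}}{\gamma}\,\Delta
\leqslant\frac{2kN^{\eta}}{\gamma}\,\Delta=o(\Delta).
\]
By \eqref{eq:signal} and \eqref{eq:triangle}, the difference in the theorem equals $\tau\lambda-\tau\lambda\phi+o(\Delta)=\Delta(1+o(1))$.\qed

\section{Proof of Theorem~\ref{thm:consistency}}

The bound \eqref{eq:finite} is trivial if $\gamma\leqslant4k$. Let $\gamma>4k$, so that Lemma~\ref{lem:moment} applies. If $\|\mathcal R_{p,q}[\bm Z]\|_S<\Delta/2$ for all $(p,q)\in\mathcal C_\delta$, then \eqref{eq:signal} and \eqref{eq:triangle} give
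\[
G(p_0,q_0)>\tau\lambda-\frac\Delta2=\tau\lambda\phi+\frac\Delta2>\max_{(p,q)\in\mathcal W_\delta}G(p,q),
\]
and the selection is correct. By the union bound, Markov's inequality and the lemma,
\[
\mathbb P[(\hat p,\hat q)\neq(p_0,q_0)]
\leqslant\sum_{(p,q)\in\mathcal C_\delta}\frac{\mathbb E\|\mathcal R_{p,q}[\bm Z]\|_S^{2k}}{(\Delta/2)^{2k}}
\leqslant|\mathcal C_\delta|\,N\left(\frac{4k}{\gamma}\right)^{2k},
\]
which is \eqref{eq:finite}.

Now let Assumption~\ref{assump:snr} hold, and fix $k=\lceil2/\eta\rceil$. By \eqref{eq:room}, there is an $N_0$ such that $\phi<1$ and $4k/\gamma\leqslant N^{-\eta}$ for all $N\geqslant N_0$. For these $N$ the error probability is at most
\[
|\mathcal C_\delta|\,N^{1-2k\eta}\leqslant|d(P)||d(Q)|\,N^{-3}.
\]
As $3/4+3\delta<3$, this proves \eqref{eq:main} with $C=1$ for $N\geqslant N_0$. The choice $C=N_0^3$ also covers $N<N_0$, where it makes the right side of \eqref{eq:main} negative.\qed

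\end{document}
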